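# Can Any Measure of Epistemic Uncertainty Be Robust in High Dimensions?

Claude

*Autonomous unpublished manuscript*

## Abstract

The volume of a credal set quantifies epistemic uncertainty well for two classes, but Sale, Caprio and Hüllermeier argued that it is unstable when the number $d$ of classes is large. We show that their axioms force instability, whichever measure is used. For every sub-additive, additive and label-invariant measure of epistemic uncertainty, shrinking a credal set by $o(1)$ in total variation can take its value from $(1-o(1))\log_2 d$ bits to exactly zero. We then extend the binary volume to all $d$ by a measure that is essentially as robust as the axioms allow. The optimal Lipschitz constant for the Euclidean Hausdorff distance is $\Theta(d)$. Over a wide range of perturbation sizes, we determine the optimal modulus of continuity up to a constant number of bits.

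## 1 Introduction

A learning system that abstains, or asks for more data, needs to know how much of its uncertainty comes from lack of knowledge. This part is called *epistemic uncertainty* (EU), as opposed to the *aleatoric* uncertainty caused by randomness [Hüllermeier and Waegeman, 2021]. A credal predictor expresses EU by returning a convex set of distributions, which is then usually summarized by one number. Since the boundary of a learned set is never exact, that number should tolerate small errors.

Sale et al. [2023] tested the volume against a list of axioms for such summaries. Their verdict was positive for two labels. For many labels it was negative, partly because volume is sensitive to perturbations of the boundary. This leaves open whether a better functional could keep the axioms and avoid the sensitivity.

**Contributions.** We prove a lower bound on the sensitivity of *every* measure satisfying the axioms, with rotation invariance relaxed to label invariance (Theorem 1). It holds for all the usual notions of independence. We then construct a measure that matches the bound (Theorem 2). We also show that rotation invariance has to be relaxed, and that additivity on all credal sets is then attainable.

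**Structure of the paper.** Section 2 fixes notation, and Section 3 reviews the axioms and earlier work. Section 4 states the results, and Section 5 discusses what remains open. Proofs are in Appendix A, and the probabilistic tools are in Appendix B.

## 2 Uncertainty in Classification

Let $\mathcal Y$ be a label space of finite size $d$. We write $\log$ for $\log_2$, and $\Delta(A)$ for the set of distributions supported in $A\subseteq\mathcal Y$.

**Definition 1 (Credal set).** A *credal set* is a nonempty compact convex set $\mathcal P\subseteq\Delta(\mathcal Y)$. It is *precise* if it is a singleton and *vacuous* if it equals $\Delta(\mathcal Y)$. For a map $f$ on $\mathcal Y$, the set $f\mathcal P$ consists of the laws of $f$ under the members of $\mathcal P$.

A *mass function* $\mu$ is a distribution on the nonempty subsets of $\mathcal Y$. Its *core* and its *generalized Hartley measure* [Dubois and Prade, 1985] are
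$$\operatorname{core}(\mu)=\sum_A\mu(A)\,\Delta(A),\qquad \mathrm{GH}(\mu)=\sum_A\mu(A)\log|A|,$$
where the first sum is a Minkowski sum. For $d=2$, every credal set is a core, and $\mathrm{GH}=\mathrm{Vol}/\sqrt2$.

We use two Hausdorff distances between credal sets. The distance $d_H$ comes from the Euclidean norm, as in Sale et al. [2023]. The distance $d_{TV}$ comes from $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$. If $d_{TV}(\mathcal P,\mathcal Q)\le\epsilon$, then the upper expectations of any $[0,1]$-valued loss under $\mathcal P$ and $\mathcal Q$ differ by at most $\epsilon$.

## 3 Measures of Credal Uncertainty

Let $U$ assign a real number to each credal set on each finite label space. Building on Abellán and Klir [2005] and Hüllermeier et al. [2022], Sale et al. [2023] consider the following axioms. We keep their numbering.

- **A1** *Non-negativity and boundedness*, on each label space.
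- **A2** *Continuity*, in the Hausdorff distance.
- **A3** *Monotonicity:* $\mathcal Q\subseteq\mathcal P$ implies $U(\mathcal Q)\le U(\mathcal P)$.
- **A4'** *Probability consistency:* $U(\mathcal P)\to0$ as the gaps between upper and lower probabilities vanish. Given A2, this says that $U=0$ on precise sets.
- **A5** *Sub-additivity:* if $\mathcal P$ on $\mathcal Y_1\times\mathcal Y_2$ has marginals $\mathcal P',\mathcal P''$, then $U(\mathcal P)\le U(\mathcal P')+U(\mathcal P'')$.
- **A6** *Additivity:* equality holds in A5 under independence.
- **A7** *Invariance* under rotations and translations.

We also use two standard conventions.

- **A7'** *Label invariance:* $U(f\mathcal P)=U(\mathcal P)$ for injective $f$. Renaming labels, or adding impossible ones, changes nothing.
- **A8** *Normalization:* the vacuous set on two labels has value $1$.

If a point mass counts as independent of everything, A7' follows from A4', A6 and A7. Indeed, multiplying by a point mass adds impossible labels, and even permutations are rotations. Full rotation invariance, however, is too strong already on four labels.

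**Proposition 1.** *No functional satisfies A2, A4', A5, A7, A7' and A8.*

We therefore work with A7'. In A6 we accept any notion of independence that provides a joint credal set whenever one marginal is vacuous and the other is vacuous or precise. This covers strong and epistemic independence, as well as the following two notions [Couso et al., 1999].

- *Random set independence* combines the cores of $\mu'$ and $\mu''$ into the core of $\mu(A\times B)=\mu'(A)\mu''(B)$.
- *Unknown interaction* combines any $\mathcal P'$ and $\mathcal P''$ into the set of all distributions with marginals in $\mathcal P'$ and $\mathcal P''$.

**Definition 2.** $U$ is *admissible* if it satisfies A1–A3, A4', A5, A7', A8, and A6 for at least one accepted notion of independence.

On cores, axioms of this kind characterize GH [Ramer, 1987; Bronevich and Klir, 2010]. Abellán and Moral [2000] extended GH to all credal sets, but their extension is not sub-additive [Klir, 2006]. Other extensions, including inner approximation by cores, are studied by Bronevich and Klir [2010] and Bronevich and Rozenberg [2021]. These are the closest works to ours. They ask which axioms an extension satisfies, whereas we ask how stable it can be.

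More recent proposals are the maximum mean imprecision [Chau et al., 2025] and the half-diameter [González-García et al., 2026]. Their total variation versions have dimension-free Lipschitz constants, and the second paper deliberately omits A5 and A6. Theorem 1 shows that such stability is incompatible with admissibility. We know of no earlier robustness bound covering all admissible measures.

## 4 Robustness of Epistemic Uncertainty

### 4.1 Every admissible measure lacks robustness

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every admissible $U$ and every $d\ge4$.*

*(i) If $1/d\le\epsilon\le1/(\sqrt d\log d)$, there are credal sets $\mathcal Q\subseteq\mathcal P$ on $d$ labels with*
$$d_H(\mathcal P,\mathcal Q)\le\epsilon,\qquad U(\mathcal Q)=0,\qquad U(\mathcal P)\ge2\log(d\epsilon)-11.$$

*(ii) If $\sqrt{2/d}\le\epsilon\le1/\log d$, there are credal sets $\mathcal Q\subseteq\mathcal P$ on $d$ labels with*
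$$d_{TV}(\mathcal P,\mathcal Q)\le\epsilon,\qquad U(\mathcal Q)=0,\qquad U(\mathcal P)\ge\log(d\epsilon^2)+\log\log(d\epsilon^2)-C.$$

*(iii) On $d$ labels, the Lipschitz constant of $U$ is at least $d/16$ for $d_H$ and at least $\sqrt d/4$ for $d_{TV}$.*

*The sets do not depend on $U$.*

An admissible measure never exceeds $\lceil\log d\rceil$, as one sees by encoding the labels in binary. At $\epsilon=1/\log d$, part (ii) gives a drop from $\log d-\log\log d-O(1)$ to zero. Thus two predictions that nearly agree on every bounded loss can lie at opposite ends of the scale.

The following example shows the mechanism.

**Example 1.** Take $k$ pairs of labels, each pair having probability $1/k$, with complete ignorance inside each pair. The axioms assign this set one bit. Yet the probability of the first label of a given pair varies by only $1/k$.

Add $2k$ auxiliary labels. Form $k$ events, each consisting of one first label and half of the auxiliary labels, chosen according to a Hadamard matrix. By orthogonality, redistributing an auxiliary mass of only $1/\sqrt k$ cancels all $k$ variations at once. These events and the pairs now have precise probabilities, and together they identify the label. Hence A5 forces the value zero. With $k=256$, so that $d=1024$, a perturbation of $1/17$ in total variation erases at least $16/17$ of a bit.

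### 4.2 An optimally robust extension of the binary volume

A *code* on $\mathcal Y$ is a finite, possibly empty, list $f=(f_1,\dots,f_K)$ of maps from $\mathcal Y$ to finite sets. We also view it as one map into their product. Let $\gamma_{i,w}$ be independent standard Gumbel variables, centered and divided by $\ln2$. Put
$$G_f(y)=\sum_{i=1}^K\gamma_{i,f_i(y)},\qquad W_f(\mathcal P)=\mathbb E\max_{p\in\mathcal P}\langle p,G_f\rangle .$$
Thus $W_f$ is a kind of mean width. The random directions $G_f$ are those that Hazan and Jaakkola [2012] used to bound partition functions.

A code need not distinguish all labels, but we charge for the information it loses. For a random code $F$ with finitely many values, let
$$D(F)=\max_{\emptyset\ne A\subseteq\mathcal Y}\mathbb E\log\frac{|A|}{|F(A)|},$$
and define
$$U_\star(\mathcal P)=\inf_F\big\{\mathbb E\,W_F(\mathcal P)+D(F)\big\}.$$

**Theorem 2.** *The measure $U_\star$ is admissible, with A6 holding for random set independence. It is translation invariant and equals GH on cores. In particular, it equals $\mathrm{Vol}/\sqrt2$ for $d=2$. For credal sets on $d\ge2$ labels:*

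*(i) If $d_H(\mathcal P,\mathcal Q)\le\epsilon$, then $|U_\star(\mathcal P)-U_\star(\mathcal Q)|\le2d\epsilon$. If also $\epsilon\ge1/d$, then*
$$|U_\star(\mathcal P)-U_\star(\mathcal Q)|\le2\log(d\epsilon)+3.$$

*(ii) If $d_{TV}(\mathcal P,\mathcal Q)\le\epsilon$, then $|U_\star(\mathcal P)-U_\star(\mathcal Q)|\le7\epsilon\sqrt{d\log d}$. If also $(d\log d)^{-1/2}\le\epsilon\le1/\log d$, then*
$$|U_\star(\mathcal P)-U_\star(\mathcal Q)|\le\log(d\epsilon^2)+\log\log d+8.$$

Together, the theorems determine the smallest worst-case change that an admissible measure can have under perturbations of size $\epsilon$. For fixed $c>0$ and large $d$, it is as follows.

| Distance | Range of $\epsilon$ | Optimal worst-case change |
|---|---|---|
| $d_H$ | $1/d\le\epsilon\le1/(\sqrt d\log d)$ | $2\log(d\epsilon)+O(1)$ |
| $d_{TV}$ | $d^{-1/2+c}\le\epsilon\le1/\log d$ | $\log(\epsilon^2d\log d)+O_c(1)$ |

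Sub-additivity is essential to the lower bound. The proof of Theorem 2 shows that $W_{\mathrm{id}}$, whose code consists of the identity map alone, meets every other requirement of Definition 2. Its $d_{TV}$-Lipschitz constant is at most $4\log d+3$.

### 4.3 Additivity on all credal sets

Random set independence concerns only cores. The axioms remain consistent when additivity is required for every pair of credal sets.

**Proposition 2.** *There is an admissible measure that satisfies A6 under unknown interaction for all pairs of credal sets.*

The construction smooths the inner approximation by cores mentioned in Section 3, in a way that preserves additivity.

## 5 Conclusion

The sensitivity that Sale et al. [2023] observed for the volume cannot be removed within their axioms. Their binary measure does extend to every number of classes, and $U_\star$ is an extension with essentially the least possible sensitivity.

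Three questions remain open. For $d_{TV}$, our bounds on the Lipschitz constant differ by a factor of order $\sqrt{\log d}$. We do not know whether the rates of Theorem 2 can be attained together with the additivity of Proposition 2. Finally, we have no efficient algorithm for evaluating $U_\star$.

## A Proofs

### Proof of Proposition 1

For $\ell\in[0,1]$, put $\alpha=(1+\ell)/2$ and $\beta=(1-\ell)/2$. Let $u(\ell)$ be the value of the binary credal set given by the interval $[\beta,\alpha]$. This set has Euclidean length $\sqrt2\,\ell$.

On the labels $00,01,10,11$, consider the segment from $(\alpha,0,0,\beta)$ to $(0,\alpha,\beta,0)$. Its first marginal is precise and its second is $[\beta,\alpha]$, so its value is at most $u(\ell)$. Its length is $\sqrt{1+\ell^2}$. Segments of equal length are related by a rotation and a translation, so A7 and A7' give
$$u\big(\sqrt{(1+\ell^2)/2}\big)\le u(\ell).$$
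Iterating from $u(0)=0$ gives $u(\sqrt{1-2^{-j}})\le0$ for all $j$. By A2, $u(1)\le0$, contradicting A8. ∎

### Proof of Theorem 1

By A7' and repeated use of A5,
$$U(\mathcal P)\le\sum_iU(f_i\mathcal P)\quad\text{whenever }(f_1,\dots,f_K)\text{ is injective.}\tag{1}$$

Let $n$ be a power of two. Let $M$ be a disjoint union of cells $A_1,\dots,A_k$ of size $n$, and put
$$\mathcal V=\{q\in\Delta(M):q(A_i)=1/k\text{ for all }i\}.$$

**Lemma 1 (Cancellation).** *Let $\phi:M\to\{0,1\}^m$ be injective on each cell. Let $x\in\mathbb R^m$, let $Z\subseteq\{-1,1\}^m$, and let $\eta>0$ be rational. Suppose that for every $q\in\mathcal V$, some $r_q\in\Delta(Z)$ has mean*
$$v_q=\frac2\eta\,(\mathbb E_q\phi-x).$$
*Then there are credal sets $\mathcal Q\subseteq\mathcal P$ on the disjoint union $M\sqcup Z$ such that every admissible $U$ satisfies*
$$U(\mathcal Q)=0,\qquad U(\mathcal P)\ge\frac{\log n}{1+\eta}.$$
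*Their Hausdorff distance in any norm is at most $\frac\eta{1+\eta}\sup_q\|r_q-u_Z\|$, where $u_Z$ is uniform on $Z$.*

*Proof.* Put $\lambda=1/(1+\eta)$. For $t\le m$, let
$$E_t=\{y\in M:\phi_t(y)=1\}\cup\{z\in Z:z_t=-1\}.$$
Define
$$\mathcal Q=\{p:\ p(A_i)=\lambda/k,\ \ p(E_t)=\lambda(x_t+\eta/2)\ \text{ for all }i,t\},$$
$$\mathcal B=\{\lambda(q+\eta u_Z):q\in\mathcal V\},\qquad\mathcal P=\operatorname{conv}(\mathcal Q\cup\mathcal B).$$

*The distance.* We have $r_q(z_t=-1)=(1-v_{q,t})/2$, so $\lambda(q+\eta r_q)\in\mathcal Q$. This point is at distance $\lambda\eta\|r_q-u_Z\|$ from $\lambda(q+\eta u_Z)$. Distance to $\mathcal Q$ is a convex function, so the bound extends from $\mathcal B$ to $\mathcal P$.

*The value of $\mathcal Q$.* The indicators of the events $A_i$ and $E_t$ form an injective code, and each has a precise law under $\mathcal Q$. By (1), A4' and A1, $U(\mathcal Q)=0$.

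*The value of $\mathcal P$.* We argue as in the uniqueness proofs for GH. Write $\lambda=a/b$ with integers $0<a<b$, and let $S=\mathbb Z_b\times[k]\times Z$. Let $\mathcal W$ consist of all distributions on $[n]^a\times S$ with uniform $S$-marginal.

By A8, A6, A3 and induction, the vacuous set on $2^j$ labels has value at least $j$. The set $\mathcal W$ contains every joint credal set whose marginals are vacuous and uniform, respectively. Hence $U(\mathcal W)\ge a\log n$, by A6 and A3.

For $t\in\mathbb Z_b$, define $g_t:[n]^a\times S\to M\sqcup Z$ as follows. Given $(w_0,\dots,w_{a-1};c,i,z)$, let $j=(t+c)\bmod b$. Output the $w_j$-th label of $A_i$ if $j<a$, and output $z$ otherwise. Then $g_t\mathcal W\subseteq\mathcal B$.

The maps $g_t$ and the projection to $S$ form an injective code, and the projection has a precise law. So (1) and A3 give $a\log n\le b\,U(\mathcal B)\le b\,U(\mathcal P)$. ∎

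**A Hadamard choice of $Z$.** Let $m$ be a power of two, let $h_1,\dots,h_m$ be the rows of a Hadamard matrix, and let $Z=\{\pm h_j\}$. If $\|v\|_2\le1$, then $v=\sum_jc_jh_j$ with $\|c\|_2\le m^{-1/2}$, and hence $\|c\|_1\le1$.

Put mass $|c_j|$ on $\operatorname{sign}(c_j)h_j$, and spread the remaining mass uniformly over $Z$. The resulting distribution $r$ has mean $v$. The vector $r-u_Z$ is the orthogonal projection of the vector of masses $|c_j|$ onto the zero-sum subspace. Therefore
$$\|r-u_Z\|_2\le m^{-1/2}.\tag{2}$$

Each construction below uses at most $d$ labels. We add impossible labels to reach exactly $d$.

**Part (iii).** Let $k$ be the largest power of four with $4k\le d$, so $k>d/16$. Take $n=2$, $m=k$ and $\eta=k^{-1/2}$. Let $\phi$ send the two labels of $A_i$ to $0$ and the unit vector $e_i$, and let $x_t=1/(2k)$.

Then $\|v_q\|_2\le1$, so the Hadamard choice applies and uses $4k$ labels in total. Lemma 1 and (2) give a gap of at least $\lambda$, with $d_H\le\lambda/k$ and $d_{TV}\le\lambda/\sqrt k$. The Lipschitz constants are thus at least $k$ and $\sqrt k$.

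**Part (i).** We may assume $d\epsilon\ge24$, since otherwise the bound is negative and a precise set serves as both $\mathcal P$ and $\mathcal Q$.

Let $m$ be the largest power of two with $3m\le d$. Let $k$ be the least power of four with $k\ge4/(m\epsilon^2)$. Since $m\epsilon^2\le1$, we have $k<16/(m\epsilon^2)$. Since $m>d/6$,
$$n:=m/k>(d\epsilon)^2/576\ge1.$$

Let $\phi$ map $M$ bijectively onto the unit vectors of $\mathbb R^m$, and take $x=0$ and $\eta=2/\sqrt k$. Then $\|v_q\|_2=\sqrt k\,\|q\|_2\le1$. The Hadamard choice uses $3m\le d$ labels in total and gives $d_H\le\eta/\sqrt m\le\epsilon$.

Finally, $\eta\le\epsilon\sqrt m\le1/\log d$, so
$$U(\mathcal P)\ge(1-\eta)\log n\ge\log n-1\ge2\log(d\epsilon)-11.$$

**Part (ii).** Let $C_0$ be the constant of Lemma 3 in Appendix B. Put $C_1=192(1+2C_0)$ and $T=d\epsilon^2/C_1$. By choosing $C$ large, we may assume $d\epsilon^2\ge C_1^2$. Then $T\ge\sqrt{d\epsilon^2}\ge16$.

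Let $s$ be the largest power of two with $s^2\le(T\log T)/4$. Then $s^2>(T\log T)/16\ge\sqrt T$. Hence $\log s\ge(\log T)/4$ and $s^2/\log s\le T$.

Choose a rational $\eta\in[\epsilon/2,\epsilon]$ and let $k=\lceil24/(\eta^2\log s)\rceil$. Since $s\le d$, we have $\eta\log s\le1$, and so
$$k\eta\ge24,\qquad k\le\frac{192}{\epsilon^2\log s}.$$

Take $n=s^2$, $M=[k]\times[s]^2$, $m=2ks$ and $x=0$. Index the coordinates of $\mathbb R^m$ by $[k]\times[2]\times[s]$, and set
$$\phi(i,a,b)=e_{(i,1,a)}+e_{(i,2,b)}.$$
The vector $\mathbb E_q\phi$ consists of $2k$ non-negative blocks, each with sum $1/k$. Thus
$$\|v_q\|_\infty\le\frac2{k\eta}\le\frac12,\qquad\|v_q\|_2^2\le\frac8{k\eta^2}\le\frac{\log s}3.$$
Lemma 3 supplies a set $Z$ with $|Z|\le C_0ms$ whose convex hull contains every $v_q$. The total number of labels is at most
$$(1+2C_0)ks^2\le\frac{C_1s^2}{\epsilon^2\log s}\le d.$$
Lemma 1 gives $d_{TV}\le\eta\le\epsilon$. Since $\eta\log n\le1$, it also gives
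$$U(\mathcal P)\ge\log(T\log T)-5\ge\log(d\epsilon^2)+\log\log(d\epsilon^2)-\log C_1-6.\qquad∎$$

### Proof of Theorem 2

**Basic properties.** Since $G_f$ is centered, $W_f$ is non-negative, translation invariant and zero on precise sets. It is also monotone. Moreover, $D\ge0$ and $D(\mathrm{id})=0$. By fact (G1) of Appendix B, $0\le U_\star\le W_{\mathrm{id}}\le\log d$.

This gives A1, A3, translation invariance, and the value zero on precise sets. Axioms A2 and A4' will follow from (i).

**Cores.** The functional $W_f$ is linear under Minkowski sums with non-negative coefficients. By (G1), $W_f(\Delta(A))\ge\log|f(A)|$. Hence
$$\mathbb EW_F(\operatorname{core}\mu)+D(F)\ge\sum_A\mu(A)\big(\mathbb E\log|F(A)|+D(F)\big)\ge\mathrm{GH}(\mu),$$
with equality for $F=\mathrm{id}$. So $U_\star=\mathrm{GH}$ on cores. This gives A8. Since $\log|A\times B|=\log|A|+\log|B|$, it also gives A6 for random set independence.

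**Label invariance.** Invariance under bijections is clear. Let $\mathcal Y\subset\mathcal Y'$, and let $\mathcal P$ be supported in $\mathcal Y$. Restricting a random code from $\mathcal Y'$ to $\mathcal Y$ preserves $W_F(\mathcal P)$ and does not increase $D$.

Conversely, extend the maps of a code $f$ on $\mathcal Y$ arbitrarily. Append a map that is constant on $\mathcal Y$ and gives each new label its own new value. This preserves $W_f(\mathcal P)$. A set consisting of a nonempty $A\subseteq\mathcal Y$ and $j$ new labels has ratio
$$\frac{|A|+j}{|f(A)|+j}\le\frac{|A|}{|f(A)|},$$
and a set of new labels has ratio $1$. So again $D$ does not increase, and A7' follows.

**Sub-additivity.** Take independent random codes $F'$ on $\mathcal Y_1$ and $F''$ on $\mathcal Y_2$. Let $F$ be their concatenation on $\mathcal Y_1\times\mathcal Y_2$. Then $G_F(y_1,y_2)=G_{F'}(y_1)+G_{F''}(y_2)$, so
$$W_F(\mathcal P)\le W_{F'}(\mathcal P')+W_{F''}(\mathcal P'').$$
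Let $A\subseteq\mathcal Y_1\times\mathcal Y_2$ be nonempty, with nonempty sections $A_z\subseteq\mathcal Y_1$. Put $A'=(F'\times\mathrm{id})(A)$, so that $|A'|=\sum_z|F'(A_z)|$. Concavity of the logarithm gives
$$\mathbb E\log\frac{|A'|}{|A|}\ge\sum_z\frac{|A_z|}{|A|}\,\mathbb E\log\frac{|F'(A_z)|}{|A_z|}\ge-D(F').$$
Conditionally on $F'$, the same argument in the second coordinate gives $\mathbb E\log(|F(A)|/|A'|)\ge-D(F'')$. Therefore $D(F)\le D(F')+D(F'')$, and A5 follows.

For robustness, we show that every code can be shortened at a controlled cost.

**Lemma 2 (Thinning).** *For every random code $F$ and every $\theta\in(0,1]$, there is a random code $\tilde F$ of expected length at most $\theta d$ such that $\mathbb EW_{\tilde F}\le\mathbb EW_F$ and*
$$D(\tilde F)\le D(F)+\kappa(\theta).$$
*Here $\kappa(1)=0$, and $\kappa(\theta)=1+\log(1/\theta)$ for $\theta<1$.*

*Proof.* Given $F=f$, put each point of $f(\mathcal Y)$ into a set $J$ independently with probability $\theta$. Start with no coordinates. While two points of $J$ agree on all chosen coordinates, choose a coordinate that separates them. Each step increases the number of classes in $J$, so at most $|J|$ coordinates are chosen. They form $\tilde f$, and $\mathbb E|J|\le\theta d$.

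The discarded summands of $G_f$ are centered and independent of the others. Hence $W_{\tilde f}\le W_f$ by Jensen's inequality.

Fix $A$, and let $N=|f(A)|$ and $X=|J\cap f(A)|\sim\mathrm{Bin}(N,\theta)$. Then $|\tilde f(A)|\ge\max(1,X)\ge(1+X)/2$. Also,
$$\mathbb E\frac1{1+X}=\frac{1-(1-\theta)^{N+1}}{(N+1)\theta}\le\frac1{N\theta}.$$
By Jensen's inequality, $\mathbb E\log|\tilde f(A)|\ge\log(N\theta)-1$. If $\theta=1$, then $|\tilde f(A)|=N$. Averaging over $f$ proves the claim. ∎

**Part (i).** If $d_H(\mathcal P,\mathcal Q)\le\epsilon$, then $W_f(\mathcal P)\le W_f(\mathcal Q)+\epsilon\,\mathbb E\|G_f\|_2$. For a code of length $K$, fact (G2) gives $\mathbb E\|G_f\|_2\le2\sqrt{Kd}$.

Thin an arbitrary $F$ by Lemma 2, use $\tilde F$ in the definition of $U_\star(\mathcal P)$, and take the infimum over $F$. This gives
$$U_\star(\mathcal P)\le U_\star(\mathcal Q)+\kappa(\theta)+2d\epsilon\sqrt\theta.$$
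Choose $\theta=1$ for the first bound and $\theta=(d\epsilon)^{-2}$ for the second. The roles of $\mathcal P$ and $\mathcal Q$ are symmetric.

**Part (ii).** Now use $\langle p-q,G\rangle\le\|p-q\|_{TV}(\max G-\min G)$. For $0<t\le1/2$, (G2) gives
$$\mathbb E\max_y\big(\pm(\ln2)G_f(y)\big)\le\frac1t\ln\sum_y\mathbb Ee^{\pm t(\ln2)G_f(y)}\le\frac{\ln d}t+2Kt.$$
Hence $\mathbb E(\max G_f-\min G_f)\le(2\log d)/t+6Kt$. As in part (i),
$$U_\star(\mathcal P)\le U_\star(\mathcal Q)+\kappa(\theta)+\epsilon\Big(\frac{2\log d}t+6\theta dt\Big).$$
For the first bound, choose $\theta=1$ and $t=\frac12\sqrt{(\log d)/d}$. For the second, choose $\theta=1/(\epsilon^2d\log d)$ and $t=\frac12\epsilon\log d$. ∎

### Proof of Proposition 2

A *selection* is a map $\sigma$ with $\sigma(A)\in A$ for each nonempty $A\subseteq\mathcal Y$. Given $A\sim\mu$ and selections $\sigma,\sigma'$, let $q,q'$ be the laws of $\sigma(A),\sigma'(A)$. Let $\rho=\Pr[\sigma(A)\ne\sigma'(A)]$, so that $\|q-q'\|_{TV}\le\rho$.

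For $0<\delta\le1/4$, say that $\mathcal P$ *$\delta$-imitates* $\mu$ if, for each pair of selections, there are distributions $r,r'$ with
$$(1-\delta)q+\delta r\in\mathcal P,\qquad(1-\delta)q'+\delta r'\in\mathcal P,\qquad\|r-r'\|_{TV}\le2\rho.\tag{3}$$
By averaging over pairs of selections, (3) then holds for any two random labels in $A$, with $\rho$ their probability of disagreement. Define
$$R_\delta(\mathcal P)=\sup\{\mathrm{GH}(\mu):\mathcal P\ \delta\text{-imitates }\mu\},\qquad V(\mathcal P)=4\int_0^{1/4}R_\delta(\mathcal P)\,d\delta.$$
We show that $V$ has the required properties.

**Basic properties.** If $\operatorname{core}(\mu)\subseteq\mathcal P$, then (3) holds with $r=q$ and $r'=q'$. So $0\le R_\delta\le\log d$, and A8 holds. Monotonicity is clear. Axiom A7' holds because (3) prevents $\mu$, $r$ and $r'$ from using impossible labels.

Suppose that $\mathcal P$ is precise and that $\mu(A)>0$ for some $A$ with $|A|\ge2$. Selections differing only at $A$ have $\|q-q'\|_{TV}=\rho>0$. Then (3) would force $1-\delta\le2\delta$, which is false. So $R_\delta$ vanishes on precise sets.

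**Sub-additivity.** Suppose that a joint credal set imitates $\mu$. Fix a coordinate, and for each $A$ fix a right inverse of the projection of $A$ onto that coordinate. These inverses lift pairs of selections without changing $\rho$. Projecting the witnesses in (3) shows that the marginal imitates the projection of $\mu$. Since $|A|$ is at most the product of the sizes of its two projections, A5 follows.

**Additivity.** Let $\mathcal P_i$ imitate $\mu_i$ for $i=1,2$. Take a pair of selections for the product mass function, with disagreement probability $\rho$. Its coordinates disagree with probability at most $\rho$, so they have witnesses with $\|r_i-r_i'\|_{TV}\le\tau:=\min(1,2\rho)$. There are thus distributions $c_i,b_i,b_i'$ with
$$r_i=(1-\tau)c_i+\tau b_i,\qquad r_i'=(1-\tau)c_i+\tau b_i'.$$
Then
$$r=(1-\tau)\,c_1\otimes c_2+\tau\,b_1\otimes b_2,\qquad r'=(1-\tau)\,c_1\otimes c_2+\tau\,b_1'\otimes b_2'$$
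satisfy (3) for the unknown-interaction product of $\mathcal P_1$ and $\mathcal P_2$. So $R_\delta$ is super-additive on this product, and A5 gives equality.

**Continuity.** Let $\mathcal P_j\to\mathcal P$. There are finitely many pairs of selections, and (3) is a closed condition on $(\mathcal P,\mu,r,r')$. By compactness,
$$\limsup_jR_\delta(\mathcal P_j)\le R_\delta(\mathcal P).$$

Now let $\mathcal P$ $\delta$-imitate $\mu$, and let $\delta<\delta'\le1/4$. For each pair of selections, approximate the two points of $\mathcal P$ in (3) by $p_j,p_j'\in\mathcal P_j$. If $\rho=0$, the two points coincide, and we take $p_j=p_j'$.

For large $j$, we have $p_j\ge(1-\delta')q$ and $p_j'\ge(1-\delta')q'$ coordinatewise. Hence $r_j=(p_j-(1-\delta')q)/\delta'$ and the analogous $r_j'$ are distributions. They are equal if $\rho=0$. Otherwise,
$$\lim_j\|r_j-r_j'\|_{TV}\le\frac{2\delta\rho+(\delta'-\delta)\rho}{\delta'}<2\rho.$$
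So $\mathcal P_j$ eventually $\delta'$-imitates $\mu$, and
$$R_\delta(\mathcal P)\le\liminf_jR_{\delta'}(\mathcal P_j).$$
Taking $\mathcal P_j=\mathcal P$ shows that $R_\delta(\mathcal P)$ is nondecreasing in $\delta$, so $V$ is well defined. The two inequalities give $R_\delta(\mathcal P_j)\to R_\delta(\mathcal P)$ for all but countably many $\delta$. Dominated convergence yields A2 for $V$, and A4' follows. ∎

## B High-dimensional probability

We use two facts about the Gumbel variables of Section 4.2.

**(G1)** [Hazan and Jaakkola, 2012, equations (4) and (5)]. For every nonempty subset $S$ of a product of $K$ finite sets,
$$\mathbb E\max_{w\in S}\sum_{i=1}^K\gamma_{i,w_i}\ge\log|S|,$$
with equality when $K=1$.

**(G2)** We have $\operatorname{Var}\gamma=\pi^2/(6\ln^22)<4$. For $|t|\le1/2$, the Taylor series of $\ln\Gamma(1-t)$ gives
$$\ln\mathbb Ee^{t(\ln2)\gamma}=\sum_{j\ge2}\frac{\zeta(j)t^j}j\le2t^2.$$

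The last lemma is a version of the theorem of Litvak et al. [2005] on random sign polytopes. We include a short proof through half-space depth, an approach used by Hayakawa et al. [2023] and Pafis and Tziotziou [2025].

The proof relies on the *ε-net theorem* [Haussler and Welzl, 1987; Blumer et al., 1989]. Given a finite probability space, a family of events of VC dimension at most $h$ with $h\ge1$, and $0<\tau\le1/2$, some set of $O((h/\tau)\ln(1/\tau))$ points meets every event in the family of probability at least $\tau$.

**Lemma 3.** *There is an absolute constant $C_0$ such that, for all $m\ge1$ and $L\ge0$, some $Z\subseteq\{-1,1\}^m$ with $|Z|\le C_0m8^L$ satisfies*
$$\operatorname{conv}Z\supseteq\{v:\|v\|_\infty\le1/2,\ \|v\|_2^2\le L\}.$$

*Proof.* Fix such a $v$ and a vector $w\ne0$. Let $H=\{z:\langle w,z-v\rangle\ge0\}$. Let $\nu_v$ be the product distribution on $\{-1,1\}^m$ with mean $v$.

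Under $\nu_v$, each coordinate has kurtosis $(1+3v_t^2)/(1-v_t^2)\le3$. So the centered variable $X=\langle w,z-v\rangle$, with variance $\sigma^2>0$, satisfies $\mathbb EX^4\le3\sigma^4$. By Hölder's inequality and Cauchy–Schwarz,
$$\sigma/\sqrt3\le\mathbb E|X|=2\,\mathbb EX_+\le2\sigma\sqrt{\nu_v(H)}.$$
Thus $\nu_v(H)\ge1/12$.

The density of $\nu_v$ with respect to the uniform distribution $\nu_0$ has second moment $\prod_t(1+v_t^2)\le e^L$. By Cauchy–Schwarz again, $\nu_0(H)\ge e^{-L}/144$.

Half-spaces in $\mathbb R^m$ have VC dimension $m+1$. The ε-net theorem therefore gives a set $Z$ of size $O(me^L(L+1))\le C_0m8^L$ that meets every such $H$. No hyperplane strictly separates any such $v$ from $Z$, so $v\in\operatorname{conv}Z$. ∎
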